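# A Converse to the Extended Otto–Villani Theorem, and Sharp log-Sobolev Bounds for Optimal Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended log-Sobolev inequality (xLSI) of Caprio, Kuntz, Power and Johansen is a condition on an entire latent variable model. We ask what it demands of the posterior at the maximum likelihood estimate. When that estimate is unique, the posterior is known to satisfy the Talagrand inequality. We prove a converse: every smooth density with sufficiently log-concave tails is the optimal posterior of a finite-dimensional model whose xLSI constant is at least $1/12$ of the density's Talagrand constant, however small its log-Sobolev constant. Consequently, the measures satisfying the Talagrand inequality are exactly the weak limits of optimal posteriors of models with a common xLSI constant. We also determine what this gain costs. Among models with condition number $\kappa$ in the parameter, the largest ratio of the xLSI constant to the optimal posterior's log-Sobolev constant is $\frac12\log\kappa+O(\log\log\kappa)$. None of these bounds depends on the dimension.

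## 1. Introduction

Once the data are fixed, a latent variable model is a family of positive functions $\rho_\theta(x)=e^{\ell(\theta,x)}$ of a latent variable $x\in\mathbb R^{d_x}$, indexed by a parameter $\theta\in\mathbb R^{d_\theta}$. Its marginal likelihood is $Z_\theta:=\int\rho_\theta\,dx$ and its posterior is $\pi_\theta:=\rho_\theta/Z_\theta$. Fitting the model means finding a maximizer $\theta_*$ of $Z_\theta$ together with the *optimal posterior* $\pi_*:=\pi_{\theta_*}$. Both the EM algorithm and particle gradient descent (PGD; Kuntz et al., 2023) do so by minimizing the free energy
$$F(\theta,q):=\mathrm{KL}(q\|\pi_\theta)-\log Z_\theta ,\tag{1}$$
whose least value is $F_*=-\log Z_{\theta_*}$.

Caprio et al. (2025) showed that the gradient flow underlying PGD reduces $F-F_*$ at rate $2\lambda$ if the model satisfies the xLSI
$$2\lambda[F(\theta,q)-F_*]\le I(\theta,q):=\Big|\int\nabla_\theta\ell(\theta,x)\,q(dx)\Big|^2+I(q\|\pi_\theta),\tag{2}$$
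where $I(q\|\pi)$ is the relative Fisher information. This inequality is modelled on the first of two classical inequalities for a single measure $\pi$, the log-Sobolev inequality (LSI) and the Talagrand inequality ($\mathrm T_2$):
$$2\lambda\,\mathrm{KL}(q\|\pi)\le I(q\|\pi),\qquad\qquad \lambda\,W_2(q,\pi)^2\le 2\,\mathrm{KL}(q\|\pi).\tag{3}$$
We write $\lambda_{\rm LS}(\pi)$ and $\lambda_{\rm T}(\pi)$ for their best constants.

*Which distributions are optimal posteriors of models satisfying the xLSI with a given constant?* To make the question precise, let $\lambda_{\rm X}(\pi)$ be the supremum of the xLSI constants of all regular models (Assumption 1) with $\pi_*=\pi$. For smooth positive $\pi$,
$$\lambda_{\rm LS}(\pi)\le\lambda_{\rm X}(\pi)\le\lambda_{\rm T}(\pi).\tag{4}$$
The first bound comes from the model $\ell(\theta,x)=\log\pi(x)-\lambda|\theta|^2/2$. The second comes from the extension of the Otto–Villani theorem in Caprio et al. (2025). The ratio of the two ends of (4) can be arbitrarily large.

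One might expect $\lambda_{\rm X}$ to stay near the lower end, since at $\theta=\theta_*$ the xLSI differs from the LSI only by the squares of finitely many linear statistics of $q$. We show that it sits at the upper end: for every smooth $\pi$ with sufficiently log-concave tails,
$$\tfrac1{12}\,\lambda_{\rm T}(\pi)\le\lambda_{\rm X}(\pi)\le\lambda_{\rm T}(\pi).\tag{5}$$
The tail condition is purely qualitative. By approximation, (5) gives a characterization of $\mathrm T_2$ for arbitrary probability measures on $\mathbb R^{d_x}$.

A model that beats $\lambda_{\rm LS}(\pi_*)$ by a large factor must be stiff. If $\nabla_\theta\ell$ is $L$-Lipschitz in $\theta$, we call $L/\lambda$ the model's condition number. We prove that
$$\sup\Big\{\frac{\lambda}{\lambda_{\rm LS}(\pi_*)}:\ \text{regular models satisfying (2) with } \frac L\lambda\le\kappa\Big\}=\frac12\log\kappa+O(\log\log\kappa).\tag{6}$$
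The supremum ranges over all dimensions, and $d_\theta=d_x=1$ suffices for the lower bound.

### 1.1 Related Literature

The xLSI has been used to analyze EM (Caprio and Johansen, 2024), a momentum version of PGD (Lim et al., 2024), and the training of latent diffusion models (Wang et al., 2025). It is known to follow from joint strong concavity of $\ell$ (Caprio et al., 2025) and to survive suitable bounded perturbations (Caprio and Johansen, 2024). The same two criteria give an LSI for the posterior, so they do not separate the two inequalities. We know of no earlier improvement of either side of (4), and no earlier dimension-free bound on $\lambda_{\rm LS}(\pi_*)$ in terms of the xLSI.

Otto and Villani (2000) proved that the LSI implies $\mathrm T_2$. They also proved the converse when the curvature is not too negative relative to $\lambda_{\rm T}$. Cattiaux and Guillin (2006) showed that the converse fails in general. Gozlan (2009) characterized $\mathrm T_2$ by dimension-free Gaussian concentration, and Fontbona et al. (2017) studied it variationally.

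The result closest to (5) is due to Gozlan et al. (2011). They show that $\mathrm T_2$ is equivalent, up to a factor of $8$, to an LSI *restricted* to semi-convex log-densities. Our inequality holds for *all* densities, at the price of a finite-dimensional parameter. It is therefore the dissipation inequality of a gradient flow, valid from every initial condition.

Another line of work relates Polyak–Łojasiewicz inequalities (PŁIs) to LSIs in low-temperature or many-particle limits (Chewi and Stromme, 2024; Monmarché, 2026; Delgadino et al., 2026). There the objective is given. Here only its minimizer is given, and the objective must be constructed.

### 1.2 Paper Structure

Section 2 establishes (5) and the resulting characterization of $\mathrm T_2$. Section 3 establishes (6). Section 4 discusses the scope of the results. The longer proofs are in the appendices.

## 2. The xLSI and the Talagrand Inequality

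We first record the upper bound in (5) in the generality we need (Section 2.1). We then state the converse (Section 2.2) and construct the model that proves it (Section 2.3).

**Notation and Assumptions.** Let $\mathcal P_2$ be the probability measures on $\mathbb R^{d_x}$ with finite second moments. We give $\mathcal M_2:=\mathbb R^{d_\theta}\times\mathcal P_2$ the complete metric
$$\mathsf d((\theta,q),(\theta',q')):=\big(|\theta-\theta'|^2+W_2(q,q')^2\big)^{1/2}.$$
We write $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$ for the inner product and norm of $L^2(q)$. Test functions are elements of $C_c^\infty$. Fisher information is understood in the Sobolev sense: $I(f\pi\|\pi):=\int|\nabla f|^2/f\,d\pi$ if $f\in W^{1,1}_{\rm loc}$, and it is infinite otherwise.

**Assumption 1 (Regular model).** (i) $\ell$ is continuously differentiable, and $\theta\mapsto\nabla_\theta\ell(\theta,x)$ is $L$-Lipschitz for every $x$. (ii) $Z_\theta$ is finite and has a unique maximizer $\theta_*$, and $\pi_*\in\mathcal P_2$.

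Write $S_\theta:=\nabla_\theta\ell(\theta,\cdot)$. By (i), $|\ell(\theta+v,\cdot)-\ell(\theta,\cdot)-v\cdot S_\theta|\le L|v|^2/2$. Hence
$$\int e^{v\cdot S_\theta}\,d\pi_\theta\le e^{L|v|^2/2}\,Z_{\theta+v}/Z_\theta\qquad\forall v\in\mathbb R^{d_\theta}.\tag{7}$$
In particular, $S_\theta$ is $q$-integrable whenever $F(\theta,q)<\infty$.

**Definition 1 (xLSI).** A regular model satisfies the xLSI with constant $\lambda>0$ if (2) holds at every $(\theta,q)\in\mathcal M_2$ where $F$ is finite.

### 2.1 From the xLSI to the Talagrand Inequality

**Proposition 2 (xLSI ⇒ $\mathrm T_2$).** *If a regular model satisfies the xLSI with constant $\lambda$, then*
$$\lambda\,\mathsf d((\theta,q),(\theta_*,\pi_*))^2\le2[F(\theta,q)-F_*]\qquad\forall(\theta,q)\in\mathcal M_2.\tag{8}$$
*In particular, $\lambda_{\rm T}(\pi_*)\ge\lambda$.*

This is the theorem in Section 2.2 of Caprio et al. (2025), where the gradient flow is assumed to have classical solutions. Appendix A.1 gives a short proof under Assumption 1, so that both bounds in (5) concern the same class of models.

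### 2.2 From the Talagrand Inequality to the xLSI

**Assumption 2 (Tails).** $\pi=e^{-V}$ is a probability density with $V\in C^\infty(\mathbb R^{d_x})$, and $\nabla^2V(x)\succeq(c_0|x|^\alpha-c)\,\mathrm{Id}$ for some $c_0,\alpha>0$ and $c\ge0$.

Since $c$ may be arbitrarily large, this places no restriction on the shape of $\pi$ in any given ball.

**Theorem 3 ($\mathrm T_2$ ⇒ xLSI).** *Let $\pi$ satisfy Assumption 2. Then there is a regular model with $\pi_*=\pi$ that satisfies the xLSI with constant $\lambda_{\rm T}(\pi)/12$. It can be taken of the form*
$$\ell(\theta,x)=\log\pi(x)+R\,\theta\cdot g(x)-A(R\theta).\tag{9}$$
*Here $R>0$, the function $A$ is strongly convex with Lipschitz gradient, and $g:\mathbb R^{d_x}\to\mathbb R^{d_\theta}$ is smooth, bounded and Lipschitz.*

The posteriors of (9) form an exponential family through $\pi$, and $\ell$ is strongly concave in $\theta$. Because the factor $1/12$ does not involve the constants in Assumption 2, we can pass to limits.

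**Corollary 4 (Characterization of $\mathrm T_2$).** *Let $\mathcal X_\lambda$ be the weak closure of the set of optimal posteriors of regular models satisfying the xLSI with constant $\lambda$. For every probability measure $\pi$ on $\mathbb R^{d_x}$,*
$$\lambda_{\rm T}(\pi)>12\lambda\quad\Longrightarrow\quad\pi\in\mathcal X_\lambda\quad\Longrightarrow\quad\lambda_{\rm T}(\pi)\ge\lambda.$$

The proof is in Appendix A.2.

*Connections with the Otto–Villani theorem.* An LSI with a fixed constant passes to weak limits. The example of Cattiaux and Guillin (2006) therefore shows that Corollary 4 fails for the LSI, whatever number replaces $12$. Adding a parameter is what makes the Otto–Villani implication reversible. Corollary 4 also shows that Proposition 2 is essentially complete: any weakly closed property of $\pi_*$ implied by the xLSI with constant $\lambda$ is already implied by $\lambda_{\rm T}(\pi_*)>12\lambda$.

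### 2.3 The Model's Construction and Theorem 3's Proof

Fix $\pi$ as in Assumption 2, and abbreviate $H:=\mathrm{KL}(\cdot\|\pi)$ and $\lambda_{\rm T}:=\lambda_{\rm T}(\pi)$. We have $0<\lambda_{\rm T}<\infty$ (Appendix A.4). Let $\mathcal L:=\Delta-\nabla V\cdot\nabla$, and set
$$\tau:=\frac4{\lambda_{\rm T}},\qquad\epsilon:=\frac1{50(1+c\tau)},\qquad\mu:=0.085\,\lambda_{\rm T}>\frac{\lambda_{\rm T}}{12}.$$

In any model, $F(\theta,q)-H(q)$ is affine in $q$. Hence $\min_\theta F(\theta,q)$ equals $H(q)$ minus a functional that is convex along mixtures. We need an objective of this form that is minimized at $\pi$ and satisfies a PŁI with constant of order $\lambda_{\rm T}$.

Our starting point is the Moreau envelope of $H$, which is the value of one step of the scheme of Jordan et al. (1998):
$$H_\tau(\nu):=\min_{r\in\mathcal P_2}\Big\{H(r)+\frac{W_2(\nu,r)^2}{2\tau}\Big\},\qquad\Phi:=H-H_\tau\ge0.\tag{10}$$
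Call $\nu$ *comparable* if $d\nu/d\pi$ is bounded above and bounded away from zero. Part (iii) of the next lemma says that $H_\tau=H-\Phi$ has the required form.

**Lemma 5 (The envelope).** *Let $\nu$ be comparable and let $r$ be the minimizer in (10). Let $T$ and $\gamma(dx,dy)$ be the optimal map and plan from $\nu$ to $r$.*

*(i) $I(r\|\pi)=W_2(\nu,r)^2/\tau^2$, and $\int(x-y)\cdot\nabla\zeta(y)\,d\gamma=-\tau\int\mathcal L\zeta\,dr$ for all test functions $\zeta$.*

*(ii) There is $\phi_\nu\in W^{1,1}(\pi)$ with $\nabla\phi_\nu=(\mathrm{id}-T)/\tau$ such that $H_\tau(\nu')\ge\int\phi_\nu\,d\nu'$ for all comparable $\nu'$, with equality at $\nu'=\nu$.*

*(iii) $\Phi$ is convex along mixtures of comparable measures.*

See Appendix A.3 for the proof.

Representing $\Phi$ exactly would take infinitely many parameters, so we compose it with a Markov kernel of finite rank. The operator $-\mathcal L$ has an orthonormal eigenbasis $1,e_1,e_2,\dots$ of $L^2(\pi)$, with eigenvalues $0<\omega_1\le\omega_2\le\cdots$ for the $e_j$. Each $e_j$ is smooth, bounded and Lipschitz.

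**Lemma 6 (A finite-rank kernel).** *For each $t\in(0,1)$ there is $N$ such that*
$$K_t\psi:=\int\psi\,d\pi+\sum_{j=1}^Nk_j\langle\psi,e_j\rangle_\pi\,e_j,\qquad k_j:=(1-t)e^{-t\omega_j},$$
*is a $\pi$-symmetric Markov operator whose kernel with respect to $\pi$ is at least $t/2$, and*
$$|\nabla K_t\psi|\le e^{ct}K_t|\nabla\psi|\qquad\forall\psi\in W^{1,1}(\pi).\tag{11}$$
*Moreover, $\|K_t\zeta-\zeta\|_\infty+\|\nabla K_t\zeta-\nabla\zeta\|_\infty\le C_\zeta t$ for every test function $\zeta$.*

See Appendix A.4 for the proof and for the spectral facts above.

For $q=f\pi$ with $I(q\|\pi)<\infty$, the measure $qK_t=(K_tf)\pi$ is comparable. Define
$$\begin{aligned}G_t(q)&:=H(q)-(1-\epsilon)\Phi(qK_t),\\ \xi_t(q)&:=\nabla\log f-(1-\epsilon)\nabla K_t\big(\log K_tf-\phi_{qK_t}\big).\end{aligned}\tag{12}$$
The field $\xi_t$ plays the role of the Wasserstein gradient of $G_t$. Since $0\le\Phi(qK_t)\le H(qK_t)\le H(q)$, we have
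$$\epsilon H\le G_t\le H.\tag{13}$$

**Lemma 7 (A PŁI at finite rank).** *For all sufficiently small $t$, we have $2\mu\,G_t(q)\le\|\xi_t(q)\|_q^2$ whenever $I(q\|\pi)<\infty$.*

This is the main step, and Appendix A.5 proves it. As $t\to0$, the functional $G_t$ approaches $\epsilon H+(1-\epsilon)H_\tau$. The Talagrand inequality yields a PŁI for this limit. The small remaining multiple of the entropy supplies the compactness needed to transfer the PŁI to $G_t$.

**Lemma 8 (From the PŁI to a model).** *Fix $t$ as in Lemma 7 and let $g:=(e_1,\dots,e_N)$. There are $A$ and $R$ as in Theorem 3 such that (9) is regular, has $\theta_*=0$, and satisfies the xLSI with constant $\lambda_{\rm T}/12$.*

The function $A$ is a regularized Legendre transform of $(1-\epsilon)\Phi(qK_t)$, viewed as a function of $\int g\,dq$; see Appendix A.6. Since $\pi_0=\pi$ in (9), Lemma 8 proves Theorem 3. ∎

## 3. Log-Sobolev Bounds for the Optimal Posterior

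Corollary 4 shows that $\lambda_{\rm LS}(\pi_*)$ cannot be bounded below in terms of the xLSI constant alone. We now show that it suffices to know the condition number as well. This is the same quantity that gives the contraction factor $1-\lambda/L$ for EM in Caprio and Johansen (2024).

### 3.1 A Dimension-Free Bound

**Theorem 9 (xLSI ⇒ LSI, with a logarithmic loss).** *If a regular model satisfies the xLSI with constant $\lambda$, then $\kappa:=L/\lambda\ge1$ and*
$$\frac{\lambda}{\lambda_{\rm LS}(\pi_*)}\le\frac12\log\kappa+\frac12\log(4+\log\kappa)+\frac72 .$$

**Proof.** Write $\pi:=\pi_*$, $S:=S_{\theta_*}$ and $H:=\mathrm{KL}(\cdot\|\pi)$. By (7), $\int e^{v\cdot S}d\pi\le e^{L|v|^2/2}$ for all $v$, so $\int S\,d\pi=0$. The entropy inequality gives $v\cdot\int S\,dq\le H(q)+L|v|^2/2$. Optimizing over $v$,
$$\Big|\int S\,dq\Big|^2\le2LH(q).$$
We also have $F(\theta_*+v,\pi)-F_*\le L|v|^2/2$, which together with (8) gives $\kappa\ge1$.

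Let $dq/d\pi$ be bounded, and let $0<s<1/\kappa$. We apply the xLSI to the diluted measure $q_s:=(1-s)\pi+sq$. This helps because the parameter term in (2) is quadratic in $s$, while the other two terms are roughly linear.

For any mixture $\nu=\sum_is_i\nu_i$ of measures with finite entropy,
$$\sum_is_iH(\nu_i)-H(\nu)=\sum_is_i\,\mathrm{KL}(\nu_i\|\nu).\tag{14}$$
Since $\mathrm{KL}(\nu_i\|\nu)\le\log(1/s_i)$, this gives $H(q_s)\ge sH(q)-s\log(e/s)$. Convexity gives $I(q_s\|\pi)\le sI(q\|\pi)$. Evaluating (2) at $(\theta_*,q_s)$ and dividing by $2\lambda s$, we obtain
$$(1-s\kappa)H(q)\le\frac{I(q\|\pi)}{2\lambda}+\log\frac es .$$

By Proposition 2, $\pi$ satisfies $\mathrm T_2$ with constant $\lambda$, and hence has spectral gap at least $\lambda$ (Otto and Villani, 2000). Given this gap, a defective inequality $H\le\frac C2I+D$ implies $1/\lambda_{\rm LS}\le C+(1+D/2)/\lambda$ (Bakry et al., 2014, Proposition 5.1.3). Therefore
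$$\frac\lambda{\lambda_{\rm LS}(\pi)}\le1+\frac{3+\log(1/s)}{2(1-s\kappa)}.$$
Take $y:=3+\log\kappa$ and $s:=1/(\kappa(1+y))$. The right-hand side becomes
$$1+\tfrac12(1+1/y)\big(y+\log(1+y)\big)\le2+\tfrac12\big(y+\log(1+y)\big),$$
which is the claimed bound. ∎

The bound in Theorem 9 is at most $5+\log\kappa$. Hence every model as in Theorem 3 has condition number at least $\exp\big(\lambda_{\rm T}(\pi)/(12\lambda_{\rm LS}(\pi))-5\big)$.

### 3.2 Sharpness

**Theorem 10 (The logarithm and its coefficient are optimal).** *There is a universal constant $C$ such that, for all sufficiently large $\kappa$, some smooth regular model with $d_\theta=d_x=1$ satisfies the xLSI with a constant $\lambda\ge L/\kappa$ and has*
$$\frac\lambda{\lambda_{\rm LS}(\pi_*)}\ge\frac12\log\kappa-3\log\log\kappa-C.$$

The proof is in Appendix B. Theorems 9 and 10 together give (6).

*Connections with two-point spaces.* In the example, $\pi_*$ has two distant modes, one of which has small mass $a$. For such measures the spectral gap exceeds the log-Sobolev constant by a factor of about $\frac12\log(1/a)$, as it does for a Bernoulli law (Diaconis and Saloff-Coste, 1996; see also Chafaï and Malrieu, 2010). Our model removes this factor. Its parameter moves whenever $q$ gives the small mode the wrong mass, and moving the parameter lowers the barrier between the modes. Detecting errors in a mass of size $a$ takes a condition number of about $1/a$.

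## 4. Discussion

At a fixed condition number, the xLSI forces the optimal posterior to satisfy an LSI with a comparable constant. Langevin dynamics run on a fitted model therefore converges in relative entropy at a rate of order at least $\lambda/(1+\log\kappa)$, with no further assumption on the posterior. When the condition number is unconstrained, the best xLSI constant is instead governed by the Talagrand constant.

Theorem 3 is an existence result and does not provide a sampling algorithm. The model is built from eigenfunctions of $\mathcal L$, the compactness argument does not bound $d_\theta$, and $\nabla_x\ell$ is not globally Lipschitz. Some hypothesis on $\pi$ beyond $\mathrm T_2$ is necessary there: by Theorem 9, a measure that fails the LSI can be reached only as a limit, as in Corollary 4.

We have not determined the best constant in (5), which lies between $1/12$ and $1$. Nor have we treated models with several maximizers, for which (8) controls only the distance to the optimal set.

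## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2

We use the standard derivation of error bounds from Ekeland's principle (see Azé and Corvellec, 2004). We have
$$F(\theta,q)=\sup_{\varphi\in C_b}\Big\{\int\varphi\,dq-\log\int e^\varphi\rho_\theta\,dx\Big\}.$$
Each term in the supremum is continuous on $\mathcal M_2$, by (7) and dominated convergence. Thus $\mathcal E:=\sqrt{F-F_*}$ is lower semicontinuous. It vanishes only at $z_*:=(\theta_*,\pi_*)$.

Fix $z_0$ with $\mathcal E(z_0)<\infty$, and fix $0<\beta<\sqrt{\lambda/2}$. Ekeland's principle provides $z_1=(\theta_1,q_1)$ such that
$$\mathcal E(z_1)+\beta\,\mathsf d(z_0,z_1)\le\mathcal E(z_0),\qquad\mathcal E(z)\ge\mathcal E(z_1)-\beta\,\mathsf d(z,z_1)\quad\forall z.$$

Suppose that $\mathcal E(z_1)>0$. For $v\in\mathbb R^{d_\theta}$ and a test vector field $w$, let $z(s):=(\theta_1+sv,(\mathrm{id}+sw)_\#q_1)$. A change of variables gives
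$$\frac d{ds}F(z(s))\Big|_{s=0}=-v\cdot\int S_{\theta_1}\,dq_1-\int\big(\nabla_x\ell(\theta_1,\cdot)\cdot w+\operatorname{div}w\big)\,dq_1 .$$
By the second Ekeland inequality, this is at most $2\beta\mathcal E(z_1)(|v|^2+\|w\|_{q_1}^2)^{1/2}$ in absolute value. The Riesz theorem then shows that $dq_1/d\pi_{\theta_1}$ is weakly differentiable and that
$$I(z_1)\le4\beta^2\mathcal E(z_1)^2<2\lambda\,\mathcal E(z_1)^2.$$
This contradicts (2). Hence $z_1=z_*$ and $\beta\,\mathsf d(z_0,z_*)\le\mathcal E(z_0)$. Let $\beta\uparrow\sqrt{\lambda/2}$. ∎

### A.2 Proof of Corollary 4

We use three standard properties of $\mathrm T_2$ (see Gozlan and Léonard, 2010). It passes to weak limits, it tensorizes, and pushing forward by an $M$-Lipschitz map divides its constant by at most $M^2$. The first property and Proposition 2 give the second implication.

For the first implication, let $X\sim\pi$. Let $Z_n$ be independent of $X$, with density proportional to $e^{-n(|z|^2+|z|^4)}$. By strong log-concavity, its law satisfies $\mathrm T_2$ with constant $2n$.

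Let $\Pi_n$ be the projection onto the ball of radius $n$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on the unit ball and supported in the ball of radius two. Put $M_n:=2n\|\nabla\chi\|_\infty$ and
$$Y_n:=Z_n+\chi(Z_n/M_n)\,\Pi_n(X).$$

For $|x|\le n$, the map $z\mapsto z+\chi(z/M_n)x$ is a $\frac12$-Lipschitz perturbation of the identity. It is therefore a diffeomorphism, and it equals the identity for $|z|\ge2M_n$. So the law $\pi^n$ of $Y_n$ has a smooth positive density that agrees with that of $Z_n$ outside a ball. In particular, $\pi^n$ satisfies Assumption 2.

The variable $Y_n$ is $1$-Lipschitz in $X$ and $\frac32$-Lipschitz in $Z_n$. Rescaling the two factors and tensorizing gives
$$\frac1{\lambda_{\rm T}(\pi^n)}\le\frac1{\lambda_{\rm T}(\pi)}+\frac9{8n}.$$
For large $n$ we thus have $\lambda_{\rm T}(\pi^n)\ge12\lambda$, and Theorem 3 applies to $\pi^n$. Finally, $Y_n\to X$ in probability. ∎

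### A.3 Proof of Lemma 5

The objective in (10) is strictly convex along mixtures and has weakly compact sublevel sets. It therefore has a unique minimizer $r=h\pi$.

We first check that $h>0$ a.e. For $r_s:=(1-s)r+s\pi$, convexity gives
$$H(r_s)\le H(r)+\pi(h=0)\,s\log s,\qquad W_2(\nu,r_s)^2\le W_2(\nu,r)^2+sW_2(\nu,\pi)^2.$$
If $\pi(h=0)>0$, these contradict minimality for small $s$.

Let $\nabla\Psi$ be the Brenier map from $r$ to $\nu$. Both measures are equivalent to Lebesgue measure. Hence the convex functions $\Psi$ and $\Psi^*$ are finite everywhere, and $T=\nabla\Psi^*$.

*(i)* Perturbing $r$ to $(\mathrm{id}+sw)_\#r$, for a test vector field $w$, gives
$$\int(\nabla V\cdot w-\operatorname{div}w)\,dr+\frac1\tau\int(\mathrm{id}-\nabla\Psi)\cdot w\,dr=0.$$
That is, $\tau\nabla h=h(\nabla\Psi-\mathrm{id})$ weakly. Both identities follow.

*(ii)* Since $\Psi$ is locally Lipschitz, the last equation shows that $\tau\log h(y)=\Psi(y)-|y|^2/2$, after adding a constant to $\Psi$. Set $\phi_\nu(x):=(|x|^2/2-\Psi^*(x))/\tau$, which has the stated gradient. Young's inequality reads
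$$\phi_\nu(x)\le\log h(y)+|x-y|^2/(2\tau),$$
with equality $\gamma$-a.e.

The equality shows that $\phi_\nu\in L^1(\nu)$ and $\int\phi_\nu\,d\nu=H_\tau(\nu)$. As $\nu$ is comparable, $\phi_\nu\in W^{1,1}(\pi)$. Now integrate the inequality against an optimal plan from $\nu'$ to any $r'$ of finite entropy. Using $\int\log h\,dr'\le H(r')$, we obtain $\int\phi_\nu\,d\nu'\le H_\tau(\nu')$.

*(iii)* We use data processing, much as Aubin-Frankowski et al. (2022) do to prove relative smoothness. Let $\nu=s_0\nu_0+s_1\nu_1$ be a mixture of comparable measures, and put $r_i:=T_\#\nu_i$. Then $r=s_0r_0+s_1r_1$ and $\mathrm{KL}(r_i\|r)\le\mathrm{KL}(\nu_i\|\nu)$. Applying the identity (14) twice,
$$\begin{aligned}\sum_is_iH_\tau(\nu_i)&\le\sum_is_iH(r_i)+\frac{\|\mathrm{id}-T\|_\nu^2}{2\tau}=H_\tau(\nu)+\sum_is_i\,\mathrm{KL}(r_i\|r)\\&\le H_\tau(\nu)+\sum_is_iH(\nu_i)-H(\nu).\end{aligned}$$
This rearranges to $\Phi(\nu)\le\sum_is_i\Phi(\nu_i)$. ∎

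### A.4 Proof of Lemma 6

We begin with known facts about $P_t:=e^{t\mathcal L}$.

* Test functions form a core for $\mathcal L$ and are dense in $H^1(\pi)$ and $W^{1,1}(\pi)$. Since $\nabla^2V\succeq-c\,\mathrm{Id}$, we have $|\nabla P_t\zeta|\le e^{ct}P_t|\nabla\zeta|$ and $\|\nabla P_t\psi\|_\infty\le C_t\|\psi\|_\infty$ (Bakry et al., 2014, Sections 3.2 and 4.7).

* $P_t$ maps $L^2(\pi)$ boundedly into $L^\infty$ for every $t>0$. This holds whenever $\nabla^2V$ is bounded below and $x\cdot\nabla V(x)\ge c_1|x|^{2+\alpha}-C$ with $c_1,\alpha>0$ (Röckner and Wang, 2003). Assumption 2 implies both conditions.

* Consequently (Davies, 1989, Sections 2.1–2.2), the spectrum is discrete, $\sum_je^{-t\omega_j}<\infty$ for all $t>0$, and $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Moreover, for every $\eta>0$ there is $C_\eta$ such that
$$\mathrm{Ent}_\pi(u^2)\le\eta\|\nabla u\|_\pi^2+C_\eta\|u\|_\pi^2\qquad\forall u\in H^1(\pi).\tag{15}$$

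The spectral gap and (15) give an LSI, so $0<\lambda_{\rm T}\le\omega_1$. Writing $e_j=e^{s\omega_j}P_se_j$ shows that $\|e_j\|_\infty+\|\nabla e_j\|_\infty\le C_se^{s\omega_j}$ for every $s>0$.

For a test function $\psi$, let $E\psi:=\sum_{j>N}e^{-t\omega_j}\langle\psi,e_j\rangle_\pi e_j$. Note that $\langle\psi,e_j\rangle_\pi=\omega_j^{-1}\langle\nabla\psi,\nabla e_j\rangle_\pi$. By the bounds above, we can choose $N$ so that, for all such $\psi$,
$$\|E\psi\|_\infty\le\frac t2\int|\psi|\,d\pi,\qquad\|\nabla E\psi\|_\infty\le\frac t2\int|\nabla\psi|\,d\pi.$$

Now $K_t\psi=t\int\psi\,d\pi+(1-t)(P_t\psi-E\psi)$. For $\psi\ge0$, this gives
$$K_t\psi\ge\frac t2\int\psi\,d\pi+(1-t)P_t\psi,$$
which extends to continuous compactly supported $\psi\ge0$ and proves the lower bound on the kernel. It also gives
$$|\nabla K_t\psi|\le(1-t)e^{ct}P_t|\nabla\psi|+\frac t2\int|\nabla\psi|\,d\pi\le e^{ct}K_t|\nabla\psi|$$
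for all test functions $\psi$, and (11) follows by density. The last claim of the lemma follows from the bounds on $E$ and the identity $P_t\zeta-\zeta=\int_0^tP_s\mathcal L\zeta\,ds$. ∎

### A.5 Proof of Lemma 7

We pass to the limit in the slope, in the manner of Sandier and Serfaty (2004). The inequality must also hold arbitrarily close to $\pi$, so we need compactness at two scales.

**Lemma 11.** *Let $\delta_n>0$ converge to $\delta<\infty$, and suppose that $I(f_n\pi\|\pi)\le M\delta_n^2$. Along a subsequence, the following hold.*

*(a) If $\delta>0$, then $f_n\pi$ converges in total variation and in $W_2$ to some $q$ with $I(q\|\pi)<\infty$, and $H(f_n\pi)\to H(q)$.*

*(b) If $\delta=0$, then $(f_n-1)/\delta_n$ converges in $L^1(\pi)$ to some $u\in H^1(\pi)$ with mean zero, and $H(f_n\pi)/\delta_n^2\to\|u\|_\pi^2/2$.*

**Proof.** Let $v_n:=(\sqrt{f_n}-1)/\delta_n$. Since $\|\sqrt{f_n}-1\|_\pi^2\le2\operatorname{Var}_\pi(\sqrt{f_n})$, the spectral gap shows that $(v_n)$ is bounded in $H^1(\pi)$. Pass to a subsequence converging in $L^2(\pi)$ and a.e. to some $v\in H^1(\pi)$.

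Put $\Theta(s):=s^2\log(e+s^2)$. Applying (15) to $v_n-v$, with $\eta$ arbitrarily small, gives $\int\Theta(v_n-v)\,d\pi\to0$. By (15), $\Theta(v)$ is integrable. Since $\Theta(s+s')\le C(\Theta(s)+\Theta(s'))$, the functions $\Theta(v_n)$ are uniformly integrable.

Next, $H(f_n\pi)=\int\Upsilon(\delta_nv_n)\,d\pi$, where
$$\Upsilon(s):=(1+s)^2\log\big((1+s)^2\big)-(1+s)^2+1.$$
We have $0\le\Upsilon\le C\Theta$ on $[-1,\infty)$, and $\Upsilon(s)\sim2s^2$ at zero. Vitali's theorem gives both entropy limits, with $q=(1+\delta v)^2\pi$ and $u=2v$.

The $L^1$ limits follow from $(f_n-1)/\delta_n=2v_n+\delta_nv_n^2$. Finally, $e^{b|x|^{2+\alpha}}$ is $\pi$-integrable for some $b>0$. Bounded entropy therefore bounds the moments of order $2+\alpha$, which gives convergence in $W_2$. ∎

Suppose that Lemma 7 fails. Then there are $t_n\to0$ and $q_n=f_n\pi$ of finite Fisher information with
$$\|\xi_n\|_{q_n}^2<2\mu G_n,\qquad\text{where }\xi_n:=\xi_{t_n}(q_n),\quad G_n:=G_{t_n}(q_n).\tag{16}$$
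Write $K_n:=K_{t_n}$, $\nu_n:=q_nK_n$ and $\delta_n^2:=H(q_n)>0$. Let $r_n,\gamma_n,\phi_n$ be the objects that Lemma 5 associates with $\nu_n$. Put $a_n:=W_2(\nu_n,r_n)$ and $\psi_n:=\log K_nf_n-\phi_n$.

**Step 1: a priori bounds.** By (11) and the Cauchy–Schwarz inequality,
$$\|\nabla K_n\psi\|_{q_n}\le e^{ct_n}\|\nabla\psi\|_{\nu_n},\qquad I(\nu_n\|\pi)\le e^{2ct_n}I(q_n\|\pi).\tag{17}$$
Also, $a_n^2/(2\tau)\le H_\tau(\nu_n)\le\delta_n^2$ and $\|\nabla\phi_n\|_{\nu_n}=a_n/\tau$. Combining these with (12), (13) and (16),
$$\sqrt{2\mu}\,\delta_n\ge\|\xi_n\|_{q_n}\ge\big(1-(1-\epsilon)e^{2ct_n}\big)\sqrt{I(q_n\|\pi)}-e^{ct_n}\sqrt{2/\tau}\,\delta_n .$$
Hence there is $M$ such that, for large $n$, the Fisher informations of $q_n$, $\nu_n$ and $r_n$ are all at most $M\delta_n^2$. In particular, $\|\nabla\psi_n\|_{\nu_n}=O(\delta_n)$.

Applying (15) to $\sqrt{f_n}$ with $\eta=2/M$ shows that $(\delta_n)$ is bounded. We pass to a subsequence along which $\delta_n\to\delta$ and the conclusions of Lemma 11 hold for all three sequences.

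**Step 2: removing the kernel.** Fix a test function $\zeta$. By Lemma 6 and Pinsker's inequality,
$$\int\zeta\,d(q_n-\nu_n)=\int(\zeta-K_n\zeta)\,d(q_n-\pi)=O(t_n\delta_n).\tag{18}$$
By (17), the bilinear form
$$Q_n(\psi,\psi'):=e^{2ct_n}\langle\nabla\psi,\nabla\psi'\rangle_{\nu_n}-\langle\nabla K_n\psi,\nabla K_n\psi'\rangle_{q_n}$$
is positive semidefinite. Lemma 6, together with (18) applied to $|\nabla\zeta|^2$, gives $Q_n(\zeta,\zeta)=O(t_n)$. Step 1 gives $Q_n(\psi_n,\psi_n)=O(\delta_n^2)$. By Cauchy–Schwarz, $Q_n(\psi_n,\zeta)=o(\delta_n)$, and so
$$\langle\nabla K_n\psi_n,\nabla\zeta\rangle_{q_n}=\langle\nabla\psi_n,\nabla\zeta\rangle_{\nu_n}+o(\delta_n).$$
Integrating by parts and applying (18) to $\mathcal L\zeta$, we arrive at
$$\langle\xi_n,\nabla\zeta\rangle_{q_n}=-\epsilon\int\mathcal L\zeta\,dq_n+\frac{1-\epsilon}\tau\int(x-y)\cdot\nabla\zeta(x)\,d\gamma_n+o(\delta_n).\tag{19}$$

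**Step 3: the case $\delta>0$.** By (18), $q_n$ and $\nu_n$ have the same limit $q=f\pi$. Let $r$ be the limit of $r_n$, and let $T$ be the optimal map from $q$ to $r$. Set
$$a:=W_2(q,r),\qquad\Gamma:=H(r)+\frac{a^2}{2\tau}=\lim_nH_\tau(\nu_n),\qquad D:=H(q)-\Gamma\ge0.$$
Then $G_n\to G:=\Gamma+\epsilon D$, and $G\ge\epsilon\delta^2>0$ by (13).

Let $b:=W_2(r,\pi)$. Taking $\pi$ as a competitor in (10) gives $\Gamma\le(a+b)^2/(2\tau)$. The Talagrand inequality gives $H(r)\ge4b^2/(2\tau)$. Hence $4b^2+a^2\le(a+b)^2$, so $b\le2a/3$ and
$$\Gamma\le\frac{25}9\cdot\frac{a^2}{2\tau}.\tag{20}$$
In particular $a>0$, since otherwise $q=r=\pi$. Minimizers in (10) have semi-convex log-densities, so (20) is a relative of the restricted LSI of Gozlan et al. (2011).

By stability of optimal plans (Villani, 2009, Theorem 5.20), $\gamma_n$ converges weakly to $(\mathrm{id},T)_\#q$. The second moments of $\gamma_n$ are bounded, so we may pass to the limit in (19) and (16):
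$$\Big\langle\epsilon\nabla\log f+\frac{1-\epsilon}\tau(\mathrm{id}-T),\nabla\zeta\Big\rangle_q\le\sqrt{2\mu G}\,\|\nabla\zeta\|_q .$$
The field $\mathrm{id}-T$ is an $L^2(q)$-limit of gradients of test functions (Ambrosio et al., 2005, Proposition 8.5.2). We may therefore substitute it for $\nabla\zeta$.

Because $\nabla^2V\succeq-c\,\mathrm{Id}$ and $I(q\|\pi)<\infty$, we also have (ibid., Sections 10.1.1 and 10.4)
$$\langle\nabla\log f,\mathrm{id}-T\rangle_q\ge H(q)-H(r)-\frac c2a^2=D+\frac{1-c\tau}{2\tau}a^2 .$$
It follows that
$$\sqrt{2\mu G}\;a\ge\epsilon D+\Big(1-\frac{\epsilon(1+c\tau)}2\Big)\frac{a^2}\tau\ge0.99\Big(\epsilon D+\frac{a^2}\tau\Big).$$
Dividing by $a$, squaring, and using (20),
$$2\mu G\ge0.99^2\cdot\frac2\tau\Big(\frac{a^2}{2\tau}+\epsilon D\Big)\ge0.99^2\cdot\frac{\lambda_{\rm T}}2\cdot\frac9{25}\,G>2\,(0.088\,\lambda_{\rm T})\,G.$$
This contradicts $\mu=0.085\,\lambda_{\rm T}$.

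**Step 4: the case $\delta=0$.** By (18), Lemma 11(b) gives the same limit $u$ for $q_n$ and $\nu_n$, and $\|u\|_\pi^2=2$. Let $w$ be the corresponding limit for $r_n$.

Since $a_n^2=O(\delta_n^2)$, Taylor's formula and Lemma 5(i) give two expressions for the transport term:
$$\int(x-y)\cdot\nabla\zeta(x)\,d\gamma_n=\int\zeta\,d(\nu_n-r_n)+O(\delta_n^2)=-\tau\int\mathcal L\zeta\,dr_n+O(\delta_n^2).$$
Dividing by $\delta_n$ yields $\langle u-w,\zeta\rangle_\pi=\tau\langle\nabla w,\nabla\zeta\rangle_\pi$. That is, $w=(1-\tau\mathcal L)^{-1}u$. With $z:=\epsilon u+(1-\epsilon)w$, equation (19) now gives
$$\delta_n^{-1}\langle\xi_n,\nabla\zeta\rangle_{q_n}\to\langle\nabla z,\nabla\zeta\rangle_\pi.$$
By (16) and the density of test functions in $H^1(\pi)$,
$$\|\nabla z\|_\pi^2\le2\mu\limsup_nG_n/\delta_n^2.\tag{21}$$

To bound the right-hand side, take $r_n':=(\mathrm{id}-\delta_n\nabla\zeta)_\#\nu_n$ as a competitor in (10). A change of variables gives
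$$H(r_n')=H(\nu_n)+\delta_n\!\int\!\mathcal L\zeta\,d\nu_n+\frac{\delta_n^2}2\!\int\!\big(|\nabla^2\zeta|_{\rm HS}^2+\nabla\zeta\cdot\nabla^2V\nabla\zeta\big)d\nu_n+O(\delta_n^3).$$
By Bochner's formula, the last integral converges to $\|\mathcal L\zeta\|_\pi^2$. Hence
$$\limsup_n\frac{2H_\tau(\nu_n)}{\delta_n^2}\le\|u+\mathcal L\zeta\|_\pi^2+\frac{\|\nabla\zeta\|_\pi^2}\tau .$$
Let $\zeta\to\tau w$ in the graph norm of $\mathcal L$. The right-hand side tends to $\|w\|_\pi^2+\tau\|\nabla w\|_\pi^2=\langle u,w\rangle_\pi$. So $\limsup_n2G_n/\delta_n^2\le\langle u,z\rangle_\pi$, and (21) becomes $\|\nabla z\|_\pi^2\le\mu\langle u,z\rangle_\pi$.

In the eigenbasis, however, $z_j=b_ju_j$ with $b_j\ge1/(1+\tau\omega_j)$. Since $\omega_j\ge\lambda_{\rm T}$, we have $\omega_jb_j\ge\lambda_{\rm T}/5$. Therefore
$$\|\nabla z\|_\pi^2=\sum_j\omega_jb_j^2u_j^2\ge\frac{\lambda_{\rm T}}5\langle u,z\rangle_\pi>0.$$
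As $\mu<\lambda_{\rm T}/5$, this is again a contradiction. ∎

### A.6 Proof of Lemma 8

**A convex function of the moments.** For $m\in\mathbb R^N$, put $f_m:=1+\sum_jk_jm_je_j$. Let $U$ be the open convex set on which $\inf_xf_m(x)>0$. With $m(q):=\int g\,dq$, we have $qK_t=f_{m(q)}\pi$ and $f_{m(q)}\ge t/2$. So the closure $\mathcal C$ of the set of all $m(q)$ is a compact convex subset of $U$ containing $0$.

On $U$, define $B(m):=(1-\epsilon)\Phi(f_m\pi)$. This function is convex by Lemma 5(iii). The function $m\mapsto H_\tau(f_m\pi)$ is convex by Lemma 5(ii), and $m\mapsto H(f_m\pi)$ is smooth. Thus $B$ is also locally semiconcave, so $\nabla B$ exists and is locally Lipschitz. Lemma 5(ii) identifies it:
$$\partial_jB(m)=(1-\epsilon)k_j\langle\log f_m-\phi_{f_m\pi},e_j\rangle_\pi.$$
Comparing with (12),
$$G_t(q)=H(q)-B(m(q)),\qquad\xi_t(q)=\nabla\log f-\sum_j\partial_jB(m(q))\,\nabla e_j .$$
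Also, $B\ge0=B(0)$, so $\nabla B(0)=0$.

**Regularization.** Let $\mathcal C'\subset U$ be a compact convex neighbourhood of $\mathcal C$. For $\sigma>0$ and $m\in\mathbb R^N$, set
$$\tilde B(m):=\min_{m'\in\mathcal C'}\Big\{B(m')+\frac{|m-m'|^2}{2\sigma}\Big\}+\frac\sigma2|m|^2 .$$
Both $\tilde B$ and its Legendre transform $A:=\tilde B^*$ are strongly convex with Lipschitz gradients. Both vanish at $0$ together with their gradients. Below, $C$ denotes constants independent of $\sigma$, $R$, $\theta$ and $q$, while $C_\sigma$ may depend on $\sigma$.

For $m\in\mathcal C$, the minimizer $m'$ satisfies $|m-m'|^2\le2\sigma B(m)\le C\sigma|m|^2$. For small $\sigma$ it is therefore interior to $\mathcal C'$, and $\nabla\tilde B(m)=\nabla B(m')+\sigma m$. Hence, on $\mathcal C$,
$$|\nabla\tilde B(m)-\nabla B(m)|\le C\sqrt\sigma\,|m|,\qquad|\tilde B(m)-B(m)|\le C\sqrt\sigma\,|m|^2.\tag{22}$$
By Pinsker's inequality and (13), $|m(q)|^2\le CG_t(q)$.

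**The xLSI.** Consider the model (9). Since $\nabla g$ is bounded, $I(q\|\pi_\theta)$ is finite exactly when $I(q\|\pi)$ is, and we may assume that both are. Write $\vartheta:=R\theta$, $m:=m(q)$ and $y:=\nabla A(\vartheta)-m$. Then $\vartheta=\nabla\tilde B(m+y)$ and
$$F(\theta,q)=H(q)-\tilde B(m)+\big[\tilde B(m)+A(\vartheta)-\vartheta\cdot m\big].$$
The bracket is the Bregman divergence of $\tilde B$ between $m$ and $m+y$. By (22),
$$(1-C\sqrt\sigma)\,G_t(q)+\frac\sigma2|y|^2\le F(\theta,q)\le(1+C\sqrt\sigma)\,G_t(q)+C_\sigma|y|^2 .\tag{23}$$

Take $\sigma$ small and $q=\pi_\theta$ in the lower bound. It shows that $Z_\theta\le1$, and that equality forces $\pi_\theta=\pi$ and $y=0$, hence $\theta=0$. Since $Z_0=1$, the model is regular, with $\theta_*=0$ and $F_*=0$.

Next, $|\int\nabla_\theta\ell\,dq|=R|y|$. Since $|\vartheta-\nabla\tilde B(m)|\le C_\sigma|y|$, Lemma 7 and (22) give
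$$\sqrt{I(q\|\pi_\theta)}=\Big\|\nabla\log f-\sum_j\vartheta_j\nabla e_j\Big\|_q\ge\big(\sqrt{2\mu}-C\sqrt\sigma\big)\sqrt{G_t(q)}-C_\sigma|y| .$$
Insert this into the square root of the upper bound in (23), and apply Cauchy–Schwarz:
$$F(\theta,q)\le\bigg[\frac{1+C\sqrt\sigma}{(\sqrt{2\mu}-C\sqrt\sigma)^2}+\frac{C_\sigma}{R^2}\bigg]\,I(\theta,q).$$
We have $1/(2\mu)<6/\lambda_{\rm T}$. Choosing first $\sigma$ small and then $R$ large makes the bracket at most $6/\lambda_{\rm T}$. ∎

## Appendix B. Proofs for Section 3

We prove Theorem 10. The notation here is independent of that in Appendix A.

### B.1 The Model

Fix a small $a>0$, and put $\eta:=1/\log(1/a)$. We let $D\to\infty$ with $a$ fixed. The symbol $o(1)$ refers to this limit and is uniform in $\theta$ and $q$. Constants $C_a$ depend only on $a$, and those implicit in $O(\cdot)$ are universal.

With $\varphi$ the standard normal density, let
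$$\pi(x):=(1-a)\varphi(x+D)+a\varphi(x-D),\qquad\mathcal R:=\int_{-D}^D\frac{dx}{\pi(x)},\qquad k:=\frac1{a\mathcal R}.$$
We have $a\varphi(D-|x|)\le\pi(x)\le\varphi(D-|x|)$. In particular $\mathcal R\ge1/\varphi(D-\frac12)$, and
$$k\to0,\qquad\pi([-2,2])\to0,\qquad\int_{1\le|x|\le D}\frac{dx}{\pi(x)}\le\frac{2D}{a\varphi(D-1)}=o(\mathcal R).\tag{24}$$

Fix smooth functions $b,\chi:\mathbb R\to[0,1]$. The bump $b$ equals one on $[-1,1]$ and vanishes outside $(-2,2)$. The step $\chi$ vanishes on $(-\infty,-2]$ and equals one on $[2,\infty)$. Set
$$\sigma(\vartheta):=\int_0^\vartheta b,\qquad\beta(\vartheta):=\frac{2(1-b(2\vartheta))}\eta,\qquad\mu:=\eta^3a,\qquad\Lambda:=\frac{34}{\eta^4a}.$$
Writing $\vartheta:=\sqrt{\Lambda k}\,\theta$, we define the model by
$$\pi_\theta\propto\pi\exp\big(\eta^2\sigma(\vartheta)\chi+\beta(\vartheta)b\big),\qquad\rho_\theta:=e^{-\mu\vartheta^2/2}\,\pi_\theta .$$

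Then $\theta_*=0$, $\pi_*=\pi$ and $F_*=0$. The first two $\vartheta$-derivatives of the exponent defining $\pi_\theta$ are $O(1/\eta)$, so $\partial_\vartheta^2\ell=O(\eta^{-2})$. The model is thus regular, with
$$L=O\big(k\,a^{-1}\eta^{-6}\big).\tag{25}$$

### B.2 Reduction to Two Points

Fix $\theta$ and $q=u^2\pi_\theta$, with $u\ge0$ and $\mathcal I:=I(q\|\pi_\theta)=4\|u'\|_{\pi_\theta}^2<\infty$. Put
$$J:=\frac{\mathcal I}k,\quad p:=q(\mathbb R_+),\quad w:=\pi_\theta(\mathbb R_+),\quad u_+:=\sqrt{\frac pw},\quad u_-:=\sqrt{\frac{1-p}{1-w}}.$$
For large $D$, (24) gives
$$w=(1+O(\eta))\,a,\qquad\int_{-D}^D\frac{dx}{\pi_\theta(x)}\le(1+O(\eta))\,e^{-\beta(\vartheta)}\mathcal R.\tag{26}$$

On each half-line, $\pi_\theta$ is within a factor $C_a$ of a Gaussian density of unit variance. By the Bakry–Émery and Holley–Stroock criteria, its two conditional laws satisfy log-Sobolev and Poincaré inequalities with constants depending only on $a$. Write $\mathrm{kl}$ for the divergence of the Bernoulli($p$) law from the Bernoulli($w$) law. The chain rule gives
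$$\mathrm{KL}(q\|\pi_\theta)\le\mathrm{kl}+C_a\mathcal I=\mathrm{kl}+o(1)J.\tag{27}$$

The numbers $u_\pm$ are the $L^2$ norms of $u$ under the conditional laws. For $u\ge0$ and any probability measure, $\big\|u-\|u\|\big\|^2\le2\operatorname{Var}(u)$. The Poincaré inequalities therefore give
$$\int_{\mathbb R_\pm}(u-u_\pm)^2\,d\pi_\theta\le C_a\mathcal I.$$
On $[\pm D-1,\pm D+1]$ we have $\pi_\theta\ge1/C_a$. The one-dimensional Sobolev inequality on these intervals yields $|u(\pm D)-u_\pm|^2\le C_a\mathcal I$.

By Cauchy–Schwarz, $|u(D)-u(-D)|^2\le\frac14\mathcal I\int_{-D}^Ddx/\pi_\theta$. Moreover, $1$ lies between $u_-$ and $u_+$. Using (26) and $\mathcal R\to\infty$, we conclude that, for large $D$,
$$J\ge(4-O(\eta))\,a\,e^{\beta(\vartheta)}\max_\pm(u_\pm-1)^2.\tag{28}$$

Since $\|u+1\|_{\pi_\theta}\le2$, the same estimates give
$$\int_{-2}^2|u^2-1|\,d\pi_\theta\le C_a\sqrt{\mathcal I}+2\sqrt{\pi_\theta([-2,2])}\,\max_\pm|u_\pm-1|=o(1)\sqrt J .$$
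Both $b$ and $\chi-\mathbf 1_{\mathbb R_+}$ are supported in $[-2,2]$. Hence
$$\int\partial_\vartheta\ell\,dq=-\mu\vartheta+\int\big(\eta^2\sigma'(\vartheta)\chi+\beta'(\vartheta)b\big)\,d(q-\pi_\theta)=-X+o(1)\sqrt J,$$
where $X:=\mu\vartheta-\eta^2\sigma'(\vartheta)(p-w)$. Consequently,
$$I(\theta,q)\ge k\Big[(1-o(1))J+\frac\Lambda2X^2\Big].\tag{29}$$

### B.3 Verification of the xLSI

We claim that
$$2\,\mathrm{kl}+\mu\vartheta^2\le(1+O(\eta))J+\frac{17X^2}{\eta^4a}.\tag{30}$$
There are three cases. In the last two we use $\mathrm{kl}\le(p-w)^2/(w(1-w))$.

*Case 1: $|p-w|\le2\eta a$.* Taylor's formula gives $2\,\mathrm{kl}\le(1+O(\eta))(p-w)^2/a$, and (28) gives $J\ge(1-O(\eta))(p-w)^2/a$. By the definition of $X$,
$$\mu\vartheta^2\le\frac{2X^2}\mu+\frac{2\eta(p-w)^2}a .$$
These three bounds imply (30).

*Case 2: $|p-w|>2\eta a$ and $|\vartheta|\le1$.* Here $\sigma'(\vartheta)=1$, so $|X|\ge\eta^2|p-w|/2\ge\mu$. Thus
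$$2\,\mathrm{kl}\le\frac{4(p-w)^2}a\le\frac{16X^2}{\eta^4a},\qquad\mu\vartheta^2\le\frac{X^2}\mu\le\frac{X^2}{\eta^4a}.$$

*Case 3: $|p-w|>2\eta a$ and $|\vartheta|>1$.* Here $e^{\beta(\vartheta)}=a^{-2}$, so $J\ge3(u_+-1)^2/a$ by (28). Hence
$$2\,\mathrm{kl}\le\frac{2(u_+-1)^2(\sqrt p+\sqrt w)^2}{1-w}\le3aJ .$$
Also $|u_+-1|\ge\eta/2$, so $\mu\vartheta^2\le4\mu\le aJ$ if $|\vartheta|\le2$. If $|\vartheta|>2$, then $\sigma'(\vartheta)=0$ and $\mu\vartheta^2=X^2/\mu$.

This proves (30). Now $2F(\theta,q)=2\,\mathrm{KL}(q\|\pi_\theta)+\mu\vartheta^2$. By (27), (29) and (30), for large $D$ the xLSI holds with
$$\lambda=(1-O(\eta))\,k.$$

### B.4 The Posterior's log-Sobolev Constant

Let $v(x):=\mathcal R^{-1}\int_{-\infty}^x\mathbf 1_{[-D,D]}(y)\,dy/\pi(y)$. Then $\|v'\|_\pi^2=1/\mathcal R=ak$. By (24), $v\to0$ uniformly on $(-\infty,-1]$ and $v\to1$ uniformly on $[1,\infty)$. Hence $\mathrm{Ent}_\pi(v^2)\to a\log(1/a)$.

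The LSI states that $\lambda_{\rm LS}(\pi)\,\mathrm{Ent}_\pi(v^2)\le2\|v'\|_\pi^2$. So $\lambda_{\rm LS}(\pi)\le(2+o(1))\eta k$, and for large $D$,
$$\frac\lambda{\lambda_{\rm LS}(\pi)}\ge\frac{1-O(\eta)}{2\eta}=\frac12\log\frac1a-O(1).$$

By (25), $L/\lambda\le C_1a^{-1}\log^6(1/a)$ for a universal $C_1$. Given a large $\kappa$, take $a:=C_1\kappa^{-1}\log^6\kappa$. Then $L/\lambda\le\kappa$ and $\log(1/a)=\log\kappa-6\log\log\kappa-\log C_1$, which proves the theorem. ∎
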